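# Memory–Delay Tradeoff of Buffer-Blind Wi-Fi Offloading over a Two-State Markov Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ye and Lee proposed a Wi-Fi offloading strategy that never observes the buffer and has only three service states. We study how much more states can gain. We keep their Markovian model and assume that the cellular link is no faster than Wi-Fi. We admit every buffer-blind finite Markov strategy with at most $n$ Wi-Fi states, any number of other states, and an adjustable cellular rate.

We prove a delay lower bound for this class and apply it to channels with a small switching rate $r$. First, let $r\to0$ and let the Wi-Fi load $\rho$ increase to 1. If the cellular rate is at most the time-averaged Wi-Fi rate, the three-state strategy has asymptotically optimal utility loss if and only if $n=o((1-\rho)^{-1/2})$. Second, let the traffic lie strictly between the Wi-Fi capacity and the total capacity. The least mean delay within a small $\varepsilon$ of the maximal offloading efficiency then has order $1/\varepsilon+1/(rn\varepsilon)+\ln(1/\varepsilon)/r$. We find the exact constant when $n\to\infty$, the middle term dominates, and the cellular rate is below the arrival rate.

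## I. Introduction

A mobile terminal can lower its bill by holding data until it meets a Wi-Fi hotspot. Waiting increases the delay, so an offloading strategy must decide when to fall back on the cellular network.

Zhou, Ye and Lee [1] proposed a simple rule. After losing Wi-Fi, the terminal stays silent until either Wi-Fi returns or a deadline expires. The rule needs no measurement of the traffic or the buffer, and its service process is a Markov modulated service process (MMSP) with three states. They computed its mean delay and offloading efficiency, and tuned the deadline to the user's preference. They then compared it with the two extreme strategies, which never wait or always wait.

However, many other strategies need no more monitoring than this one. A terminal may use several deadlines, vary its cellular rate, or remember that its recent Wi-Fi connections were short. Each option gives a larger MMSP. The exact solution in [1] already requires a polynomial root for three states, so optimizing over all larger chains calls for a different method.

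### A. Our approach and contributions

We define the *memory* $n$ of a strategy as its number of Wi-Fi states. This measures how much it can carry from one Wi-Fi gap to the next. The strategy of [1] has memory 1. Throughout, the cellular rate $\mu_1$ is at most the Wi-Fi rate $\mu_2$.

We attach to each service state the mean backlog seen in that state. An entropy inequality shows that jumps of this quantity consume spare capacity, and with few Wi-Fi states these jumps cannot all be small. This gives three results.

1. **A delay lower bound** for every stable buffer-blind finite Markov strategy, with no limit taken (Theorem 1).
2. **A memory threshold for the utility** (Theorem 2). Let the channel be slow, let $\rho\uparrow1$, and let $\mu_1$ be at most the time-averaged Wi-Fi rate. Memory of order $(1-\rho)^{-1/2}$ is then necessary and sufficient to reduce the utility loss of [1] by a constant factor. For faster cellular links we prove a weaker lower bound.
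3. **A tight tradeoff when Wi-Fi alone cannot carry the traffic** (Theorem 3). On a slow channel and near the maximal efficiency, memory $n$ improves the delay of [1] by a factor of order $\min\{n,\,1/r,\,1/(\varepsilon\ln(1/\varepsilon))\}$, and by no more. In the regime stated in the abstract, a counter with unequal steps attains the optimal constant.

Section II describes the model. Section III develops the entropy method, and Section IV derives general delay bounds. Section V applies them to the two load regimes. Section VI discusses related works, and Section VII concludes.

## II. Buffer-blind offloading procedure

The channel alternates between state $F$, in which Wi-Fi is available, and state $C$, in which only the cellular network is. The durations are independent and exponential, with means $1/r_F$ and $1/r_C$. Put $r=r_C+r_F$, and let $R=r_C/r$ be the Wi-Fi availability ratio. Frames arrive as a Poisson process of rate $\lambda$ and have independent exponential sizes. They wait in an infinite first-in-first-out buffer. The link rates, in frames per second, satisfy $0<\mu_1\le\mu_2$.

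### A. Offloading procedure

A *strategy* is an irreducible finite Markov chain $J$ with generator $Q=(q_{ij})$, independent of the arrivals and the frame sizes. Its states are split into two sets, also called $F$ and $C$, which show the current channel.

- Each state $j\in F$ has total transition rate $r_F$ into $C$, and service rate $s_j=\mu_2$.
- Each state $j\in C$ has total transition rate $r_C$ into $F$, and service rate $s_j\in[0,\mu_1]$.

All rates are otherwise arbitrary. The memory is $n=|F|$, and $|C|$ is unrestricted.

The *deadline strategy* of [1] has a deferred state 0, a cellular state 1 and a Wi-Fi state 2, with service rates $0,\mu_1,\mu_2$. Its transition rates are $q_{20}=r_F$, $q_{02}=q_{12}=r_C$ and $q_{01}=1/\tau$. The memory remains 1 if the exponential deadline is replaced by any phase-type deadline.

### B. Utility function

Let $D$ be the mean delay. Let $\eta$ be the offloading efficiency, that is, the fraction of the data sent by Wi-Fi. For $\lambda<Rμ_2$ and a preference weight $a$, the utility of [1] is

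$$U=1-a\frac{D}{\hat D}-(1-a)(1-\eta),\qquad \hat D=\frac{1+(1-R)\mu_2/r}{R\mu_2-\lambda}.\tag{1}$$

Here $\hat D$ is the mean delay when the cellular link is never used. We call $1-U$ the *utility loss*.

### C. M/MMSP/1 queueing model

Let $\pi$ be the stationary law of $J$, and let $\phi_{ij}=\pi_iq_{ij}$ for $i\ne j$ be its *flows*, with $\phi_{jj}=0$. The capacity is $\hat\mu=\sum_j\pi_js_j$. We consider only stable strategies, for which $\hat\mu>\lambda$. The stationary number $N$ of frames then has a geometric tail [2], so functions of $(N,J)$ with polynomial growth have zero mean drift.

We have $L:=E[N]=\lambda D$ and $\lambda\eta=\mu_2\Pr\{N>0,J\in F\}$. The spare capacity and its Wi-Fi part are

$$\Delta=\hat\mu-\lambda=E[s_J;N=0],\qquad w=R\mu_2-\lambda\eta=\mu_2\Pr\{N=0,J\in F\}.$$

Thus $0<w\le\Delta$. We also write

$$c=\lambda(1-\eta),\quad \chi=\lambda(\eta-R),\quad \bar\chi=R(\mu_2-\lambda)=\chi+w,\quad \beta=\frac{\mu_2}{r},\quad \phi=R(1-R)r.$$

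Here $c$ is the cellular throughput and $\phi$ is the rate of channel cycles.

## III. Conditional mean backlog

Define $m_j=E[N\mid J=j]$ and $\sigma_j=\Pr\{N>0\mid J=j\}$.

### A. Entropy inequality

Let $\mathrm{kl}(y,z)=y\ln(y/z)-y+z$. This function is nonnegative, convex and homogeneous of degree one, and hence subadditive. We measure the jumps of $m_J$ by

$$\mathcal H=\sum_{i,j}\phi_{ij}\,\mathrm{kl}(m_i,m_j).$$

**Lemma 1.** *Every strategy satisfies $\mathcal H+\lambda\ln(1+1/L)\le\lambda\ln(\hat\mu/\lambda)$. In particular, $\mathcal H+\lambda/(L+1)\le\Delta$.*

*Proof.* Put $G_j(l)=\Pr\{N\ge l\mid J=j\}$. For $l\ge1$, the balance equation of the set $\{N\ge l,J=j\}$ is

$$\sum_i\phi_{ij}[G_i(l)-G_j(l)]+\pi_j\lambda[G_j(l-1)-G_j(l)]+\pi_js_j[G_j(l+1)-G_j(l)]=0.$$

It bounds $G_j(l)/G_j(l-1)$ below by a positive constant. Hence $|\ln G_j(l)|=O(l)$, and the following sums converge absolutely.

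Multiply by $\ln G_j(l)$, sum over $j$ and $l\ge1$, and use

$$(y-z)\ln z=f(y)-f(z)-\mathrm{kl}(y,z),\qquad f(y)=y\ln y-y.$$

The $f$-terms of the first group cancel by the balance equations of $J$. Those of the other two groups telescope to $-\lambda-\sum_j\pi_js_jf(\sigma_j)$. Since $\sum_j\pi_js_j\sigma_j=\lambda$, the sum of all the kl-terms therefore equals

$$\sum_j\pi_js_j\sigma_j\ln(1/\sigma_j),$$

which is at most $\lambda\ln(\hat\mu/\lambda)$ by Jensen's inequality.

Level crossing gives $\sum_j\pi_js_jG_j(l)=\lambda\Pr\{N\ge l-1\}$. By subadditivity, the three groups of kl-terms are thus at least $\mathcal H$, $\lambda\,\mathrm{kl}(L+1,L)$ and $\lambda\,\mathrm{kl}(L,L+1)$. The last two add up to $\lambda\ln(1+1/L)$. ∎

### B. Level functions

The mean drift of $N\mathbf 1\{J=j\}$ is zero, so

$$\sum_i\phi_{ij}(m_i-m_j)=p_j,\qquad\text{where } p_j:=\pi_j(s_j\sigma_j-\lambda).\tag{2}$$

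Services can be generated by thinning a Poisson process of rate $\mu_2$. Hence $N$ dominates an M/M/1 queue with service rate $\mu_2$ that is independent of $J$, and $\sigma_j\ge\lambda/\mu_2$. It follows that $p_j\ge0$ for $j\in F$. These terms add up to $\chi$.

For any function $f$ on the states, the balance equations of $J$ give

$$\sum_{i,j}\phi_{ij}(f_i-f_j)=0,\qquad \sum_{j\in F}\sum_i\phi_{ij}(f_i-f_j)=r_C\sum_{j\in C}\pi_jf_j-r_F\sum_{j\in F}\pi_jf_j.\tag{3}$$

For $x\ge0$, let $S_x=\{j:m_j>x\}$ and

$$k_x(y,z)=(y-x)^+-(z-x)^+-\mathbf 1\{z>x\}(y-z).$$

This kernel equals $|y-x|$ when $\min(y,z)\le x<\max(y,z)$, and it vanishes otherwise. Thus $\mathrm{kl}(y,z)=\int_0^\infty k_x(y,z)\,dx/x$. Define

$$e(x)=\sum_{i,j}\phi_{ij}k_x(m_i,m_j),\qquad v(x)=r_C\,\pi(S_x\cap C)-r_F\,\pi(S_x\cap F),$$

$$P(x)=\int_x^\infty v(y)\,dy,\qquad M(x)=\sum_{j\in S_x\cap F}p_j.$$

Apply (2) and (3) with $f_j=(m_j-x)^+$. We obtain

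$$\mathcal H=\int_0^\infty\frac{e(x)}x\,dx,\qquad e(x)=-\sum_{j\in S_x}p_j\le\lambda.\tag{4}$$

The same calculation shows that the terms of $e(x)$ with $j\in F$ add up to $P(x)-M(x)$. Therefore

$$0\le P(x)-M(x)\le e(x).\tag{5}$$

Every $m_j$ is positive, so $e(0)=v(0)=0$ and $P(0)=M(0)=\chi$. Also, $P(0)=r_CL-rE[N;J\in F]$. Hence $E[N;J\in F]\le RL$, and

$$\sum_{j\in F}p_jm_j\le(\mu_2-\lambda)E[N;J\in F]\le\bar\chi L.\tag{6}$$

### C. Contribution of a Wi-Fi state

By (5), $e$ is at least the distance between the continuous function $P$ and the staircase $M$, which has at most $n$ steps. If the slope of $P$ is limited, every step must contribute to $\mathcal H$.

Number the Wi-Fi states so that $m_1\ge\dots\ge m_n$. Put $t_0=0$, $t_j=p_1+\dots+p_j$ and $I_j=(t_{j-1},t_j)$.

**Lemma 2.** *Let $B>0$, and let $\psi$ be positive and continuous on each $I_j$. Suppose that $Bv(x)\le e(x)+\psi(P(x))$ whenever $P(x)\in\bigcup_jI_j$. Then*

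$$\mathcal H\ge\sum_{j=1}^n\frac{W_j}{m_j+B},\qquad\text{where } W_j=B\int_{I_j}\frac{t-t_{j-1}}{t-t_{j-1}+\psi(t)}\,dt.$$

*Proof.* Let $q(t)$ be the displayed integrand on each $I_j$, and zero elsewhere. Put $W(t)=B\int_0^tq$.

The value $M(x)$ is always one of $t_0,\dots,t_n$. So if $P(x)\in I_j$, then (5) gives $M(x)\le t_{j-1}$ and $P(x)-t_{j-1}\le e(x)$. In that case $q(P)\le e/(e+\psi(P))$. It follows that $Bv\,q(P)\le e$ for every $x$.

Since $P$ is piecewise linear with slope $-v$, integration gives $W(\chi)-W(P(x))\le\int_0^xe$. Since $q\le1$, (5) also gives $W(P(x))-W(M(x))\le Be(x)$. Hence

$$\sum_{j\in F:\,m_j\le x}W_j=W(\chi)-W(M(x))\le\int_0^xe(y)\,dy+Be(x).$$

Integrating against $(x+B)^{-2}dx$ yields

$$\sum_j\frac{W_j}{m_j+B}\le\int_0^\infty e(x)\frac{x+2B}{(x+B)^2}\,dx\le\int_0^\infty\frac{e(x)}{x}\,dx.\qquad∎$$

## IV. Properties of buffer-blind strategies

### A. Lower bound on the mean delay

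Define the decreasing function

$$\Gamma(y)=1-y\ln(1+1/y)=\int_0^1\frac{t}{t+y}\,dt.$$

It tends to 1 as $y\to0$, and $\Gamma(y)\ge1/(2+2y)$.

**Theorem 1.** *Every strategy with memory at most $n$ satisfies*

$$\hat\mu-\lambda\ \ge\ \frac{\lambda}{L+1}+\frac{\beta\chi^2}{\bar\chi\,(L+\beta)}\ \Gamma\!\left(\frac{n\max\{c,w\}}{\chi}\right),\tag{7}$$

*where the last term is read as zero if $\chi=0$.*

*Proof.* By Lemma 1 and the monotonicity of $\Gamma$, we may assume $\chi>0$ and $|F|=n$. Put $\bar c=\max\{c,w\}$. The definition of $v$ and (4) give

$$\beta v(x)=R\mu_2\pi(S_x)-\mu_2\pi(S_x\cap F),\qquad e(x)\ge\lambda\pi(S_x)-\mu_2\pi(S_x\cap F)-c.$$

As $R\mu_2-\lambda=w-c$, we get $\beta v-e\le c+(w-c)\pi(S_x)\le\bar c$. Lemma 2 therefore applies with $B=\beta$ and $\psi=\bar c$. It has $W_j=\beta\bar c\,\Psi(p_j/\bar c)$, where $\Psi(y)=y-\ln(1+y)$.

The function $\sqrt{y\Psi(y)}$ is convex. Indeed, for $f=y\Psi$,

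$$2ff''-(f')^2=\frac{2y^2\Psi(y)}{(1+y)^2}-\Big(\ln(1+y)-\frac y{1+y}\Big)^2.$$

This is nonnegative because $2\Psi(y)\ge\ln^2(1+y)$ and $0\le\ln(1+y)-\frac y{1+y}\le\frac{y}{1+y}\ln(1+y)$.

By the Cauchy–Schwarz inequality, Jensen's inequality and (6),

$$\mathcal H\ge\frac{\big(\sum_{j\in F}\sqrt{p_jW_j}\big)^2}{\sum_{j\in F}p_j(m_j+\beta)}\ge\frac{n\chi\beta\bar c\,\Psi\big(\chi/(n\bar c)\big)}{\bar\chi(L+\beta)}=\frac{\beta\chi^2\,\Gamma(n\bar c/\chi)}{\bar\chi(L+\beta)}.$$

Lemma 1 completes the proof. ∎

The next lemma, proved in the Appendix, bounds the left side of (7) in terms of the offloading efficiency.

**Lemma 3.** *Suppose $\varsigma:=\sqrt{r_F/(\mu_2-\lambda)}<1$. Then every strategy satisfies*

$$\Delta\le\kappa w,\qquad\text{where }\kappa=\frac1{1-\varsigma}+\frac{(1-R)(\mu_1-\lambda+\lambda\varsigma)^+}{\bar\chi},$$

*and also $L\ge\frac{\mu_2-\lambda}{r}\ln(\bar\chi/w)$.*

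### B. Upper bound on the mean delay

A *potential* of a strategy is a solution $g$ of $Qg=\hat\mu-s$. One exists by irreducibility. Conversely, if $Qg+s$ is constant, averaging under $\pi$ shows that the constant is $\hat\mu$. Put

$$\mathcal E=\tfrac12\sum_{i,j}\phi_{ij}(g_i-g_j)^2.$$

We use a standard drift argument (compare [3], [4]). The drift of $N-g_J$ is $-\Delta+s_J\mathbf 1\{N=0\}$. Setting the mean drift of its square to zero gives $\Delta\,E[N-g_J]=\lambda+\mathcal E-E[s_Jg_J;N=0]$. Hence

$$L\le E[g_J]-\min g+\frac{\lambda+\mathcal E}{\Delta}.\tag{8}$$

*The deadline strategy.* Its capacity is $R\mu_2+\pi_1\mu_1$, where $\pi_1=(1-R)/(1+r_C\tau)$. As $\tau$ varies, this takes every value strictly between $R\mu_2$ and $\mu_{\max}:=R\mu_2+(1-R)\mu_1$. A potential is

$$g_0=-\frac{\mu_2-\hat\mu}{r_F},\qquad g_1=\frac{\mu_1-\hat\mu}{r_C},\qquad g_2=0.$$

The equations at states 1 and 2 are immediate, and the one at state 0 follows by averaging. The two flows between states 0 and 2 are at most $\phi$, and the other two equal $r_C\pi_1$. So, for fixed $R,\mu_1,\mu_2$,

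$$\max g-\min g=O(\beta),\qquad \mathcal E\le\phi g_0^2+O(\pi_1\beta).\tag{9}$$

*Counter strategies.* A counter has states $(i,F)$ and $(i,C)$ for levels $i=0,\dots,K$, so its memory is $K+1$. A change of channel leaves the level unchanged. With Wi-Fi, the level moves from $i$ to $i-1$ at rate $r_F\alpha_i$. Without Wi-Fi, it moves from $i-1$ to $i$ at rate $r_C\gamma_i$.

Set $\alpha_0=\gamma_{K+1}=0$. The stationary law has the form

$$r_F\pi(i,F)=\frac{T_i}{1+\alpha_i},\qquad r_C\pi(i,C)=\frac{T_i}{1+\gamma_{i+1}},\qquad \frac{T_i}{T_{i-1}}=\frac{1+1/\alpha_i}{1+1/\gamma_i}.\tag{10}$$

To check this, note that the flow between levels $i-1$ and $i$ is then

$$\Phi_i=\frac{T_i\alpha_i}{1+\alpha_i}=\frac{T_{i-1}\gamma_i}{1+\gamma_i}$$

in each direction. Both states of level $i$ thus have inflow and outflow $T_i$.

## V. Applications

### A. Utility near the Wi-Fi capacity

Let $\rho=\lambda/(R\mu_2)$. Let $U_n$ be the supremum of the utility over strategies with memory at most $n$, and let $U^{\rm dl}$ be the supremum over deadline strategies.

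**Theorem 2.** *Fix $R$, $\mu_1\le\mu_2$ and $a\in(0,1)$. Let $\rho\uparrow1$ and $r\to0$ at any relative speed, and put $\omega=2\sqrt{a(1-a)(1-\rho)}$.*

*(a) The deadline strategy achieves $1-U^{\rm dl}\le(1+o(1))\,\omega$.*

*(b) If $n\sqrt{1-\rho}\to0$, then $1-U_n\ge\big(\min\{1,\sqrt{R\mu_2/\mu_1}\}-o(1)\big)\,\omega$.*

*(c) Fix $\gamma>0$. If $n\ge\gamma(1-R)\sqrt{\frac{2(1-a)}{a(1-\rho)}}$, then $1-U_n\le\Big(\sqrt{\frac{2+\gamma}{2+2\gamma}}+o(1)\Big)\,\omega$.*

*In particular, when $\mu_1\le R\mu_2$, the ratio $(1-U_n)/(1-U^{\rm dl})$ tends to 1 if and only if $n\sqrt{1-\rho}\to0$.*

*Proof.* In this limit $\beta\to\infty$, and (1) gives

$$\frac D{\hat D}\sim\frac{(1-\rho)L}{(1-R)\beta}.\tag{11}$$

We will also use the identity $\phi\beta^2=R\mu_2(1-R)\beta$.

For a constant $f>0$, put $d=\sqrt{af(1-\rho)/(1-a)}$. A strategy with capacity $R\mu_2(1+d)$ has $\Delta\ge R\mu_2d$ and $1-\eta\le d/\rho$. Suppose it also satisfies

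$$L\le(f+o(1))\,(1-R)\beta/d.\tag{12}$$

Then, by (11), its utility loss is at most $(\sqrt f+o(1))\,\omega$.

(a) Take $f=1$, and choose $\tau$ to give the capacity $R\mu_2(1+d)$. Then $\pi_1\to0$ and $g_0\sim-\beta$. Thus (8) and (9) give (12).

(b) It suffices to consider strategies with $1-U\le\omega$. For these, both $c$ and $w=c+(1-\rho)R\mu_2$ are $O(\sqrt{1-\rho})$. Hence $\chi$ and $\bar\chi$ tend to $R(1-R)\mu_2$, and the factor $\Gamma$ in (7) tends to 1. In Lemma 3, $\kappa$ tends to $\kappa_0=\max\{1,\mu_1/(R\mu_2)\}$.

Put $y=w/(R\mu_2)$, which tends to zero. Theorem 1 and Lemma 3 give $L\ge(1-o(1))(1-R)\beta/(\kappa_0y)$. Also $1-\eta\ge y-(1-\rho)$. By (11),

$$1-U\ge(1-o(1))\frac{a(1-\rho)}{\kappa_0y}+(1-a)y-(1-\rho)\ge(\kappa_0^{-1/2}-o(1))\,\omega.$$

(c) Put $\xi=\gamma/(1+\gamma)$ and $f=1-\xi/2=(2+\gamma)/(2+2\gamma)$. Take the counter with $K=\lceil\gamma(1-R)/d\rceil$ and $\alpha_i=\gamma_i=\gamma$ for $1\le i\le K$. Since $f>1/2$, eventually $K+1\le n$. By (10), every $T_i$ equals $\phi(1+\gamma)/(K+1+\gamma)$.

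Let the top $k=\lceil\gamma R\mu_2/\mu_1\rceil$ levels use the cellular link at a common rate $\nu$, and let the other levels defer. Choose $\nu$ so that $\hat\mu=R\mu_2(1+d)$. The cellular states have probability $(1-R)(k+\gamma)/(K+1+\gamma)$. Hence $\nu\to\gamma R\mu_2/(k+\gamma)<\mu_1$, and the strategy is admissible.

Let $g$ be a potential, and put $u_i=g(i,F)-g(i,C)$. The equation at $(0,F)$ gives $u_0=(\mu_2-\hat\mu)/r_F\sim\beta$. The equations at $(i,F)$ and $(i-1,C)$ are

$$\gamma[g(i,F)-g(i-1,F)]=u_0-u_i,$$

$$\gamma[g(i,C)-g(i-1,C)]=\frac{\hat\mu-s_{(i-1,C)}}{r_C}-u_{i-1}.$$

Subtracting them gives $(1+\gamma)(u_i-u_{i-1})=u_0-(\hat\mu-s_{(i-1,C)})/r_C$. The right side is always $O(\beta)$. When level $i-1$ defers, it equals $-\beta d/(1-R)\sim-\beta\gamma/K$. Uniformly for $1\le i\le K-k$, and in both channel states, we obtain

$$u_i=\beta\Big(1-\frac{\xi i}K+o(1)\Big),\qquad g(i,\cdot)-g(i-1,\cdot)=\beta\Big(\frac{(1-\xi)i}K+o(1)\Big).$$

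At these levels, the flow in each direction is asymptotic to $\phi/K$ for channel changes and to $\gamma\phi/K$ for level changes. The remaining $k+1$ levels have jumps $O(\beta)$ and flows $O(\phi/K)$, so they are negligible. Therefore

$$\frac{\mathcal E}{\phi\beta^2}\to\int_0^1\big[(1-\xi z)^2+\gamma(1-\xi)^2z^2\big]dz=1-\frac{2\xi}3.$$

The level divided by $K$ is asymptotically uniform on $[0,1]$. Hence

$$E[g_J]-\min g\sim\frac{\beta K(1-\xi)}6\sim\frac\xi6\cdot\frac{(1-R)\beta}d.$$

Now (8) gives (12), since $1-2\xi/3+\xi/6=f$.

Finally, suppose $\mu_1\le R\mu_2$. As $U^{\rm dl}\le U_1\le U_n$, parts (a) and (b) give $1-U^{\rm dl}\sim\omega$, and also $1-U_n\sim\omega$ when $n\sqrt{1-\rho}\to0$. Otherwise (c) applies along a subsequence for some $\gamma>0$. ∎

The numerical example of [1] has $R\mu_2\approx935$ and $\mu_1=1088$, so the constant in (b) is about $0.927$. In the limit of Theorem 2, memory $o((1-\rho)^{-1/2})$ can thus lower the loss of the deadline strategy by at most 7.3%. The constant in (c) approaches $1/\sqrt2\approx0.707$ as $\gamma$ grows.

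### B. Delay beyond the Wi-Fi capacity

Now let $R\mu_2<\lambda<\mu_{\max}$. The utility (1) is undefined in this range, so we compare delays at equal efficiency. The efficiency is always below $R\mu_2/\lambda$. Let $D_n(\varepsilon)$ be the infimum of the mean delay over strategies with memory at most $n$ and $\eta\ge R\mu_2/\lambda-\varepsilon$. The last condition is equivalent to $w\le\lambda\varepsilon$.

**Theorem 3.** *Fix $R$, $\mu_1\le\mu_2$ and $\lambda\in(R\mu_2,\mu_{\max})$.*

*(a) For all sufficiently small $r$ and $\varepsilon$, and all $n\ge1$,*

$$D_n(\varepsilon)\asymp\frac1\varepsilon+\frac1{rn\varepsilon}+\frac{\ln(1/\varepsilon)}r.$$

*The implied constants depend only on $R,\mu_1,\mu_2,\lambda$.*

*(b) Suppose also that $\mu_1<\lambda$. Let $\varepsilon\to0$ and $n\to\infty$, with $nr\to0$ and $n\varepsilon\ln(1/\varepsilon)\to0$. Then*

$$D_n(\varepsilon)\sim\frac{2\mu_1R^3(\mu_2-\lambda)^3}{r_C\,\lambda^2\,(\lambda-R\mu_2)(\mu_{\max}-\lambda)}\cdot\frac1{n\varepsilon}.$$

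*Proof.* When $\mu_1<\lambda$, define

$$b_0=\frac\lambda{r_C},\quad b_1=\frac{\lambda-\mu_1}{r_C},\quad b_2=\frac{\mu_2-\lambda}{r_F},$$

$$\theta_0=\frac1{b_2}-\frac1{b_0},\quad\theta_1=\frac1{b_1}-\frac1{b_2},\quad\Theta=\frac1{\theta_0}+\frac1{\theta_1}.\tag{13}$$

We have $b_0-b_2=(\lambda-R\mu_2)/\phi$, $b_2-b_1=(\mu_{\max}-\lambda)/\phi$ and $\phi b_2=\bar\chi$. Thus $0<b_1<b_2<b_0$, and

$$\Theta=\frac{\mu_1\bar\chi^2}{r_C(\lambda-R\mu_2)(\mu_{\max}-\lambda)}.$$

The $b$'s and $\Theta$ have order $1/r$, and the $\theta$'s have order $r$. Part (b) asserts that the least possible $L$ is asymptotic to $2\bar\chi\Theta/(\lambda n\varepsilon)$.

**Step 1: the lower bound in (a).** For small $r$ and $\varepsilon$ we have $\Delta\le\kappa\lambda\varepsilon=O(\varepsilon)$, $\chi\ge\bar\chi/2$ and $\max\{c,w\}\le\lambda$. Theorem 1 gives $L+1\gtrsim1/\varepsilon$ and $L+\beta\gtrsim1/(rn\varepsilon)$. Lemma 3 gives $L\gtrsim\ln(1/\varepsilon)/r\gtrsim1+\beta$. These three bounds prove the claim.

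**Step 2: the lower bound in (b).** It suffices to consider strategies with $L\le2\bar\chi\Theta/(\lambda n\varepsilon)=O(1/(rn\varepsilon))$. We split their Wi-Fi states into blocks with similar $m_j$, and bound $v$ more sharply on each block.

Fix a small $\delta>0$, and put $\Lambda=\delta/(rn\varepsilon)$. By (4) and (5), $0\le P\le2\lambda$. So for each $i\ge1$ there is a point $x_i\in(i\Lambda,(i+1)\Lambda)$ with $v(x_i)\le2\lambda/\Lambda$. The point $x_0=0$ satisfies the same inequality.

Put $M_i=M(x_i)$. Block $i$ consists of the Wi-Fi states with $x_i<m_j\le x_{i+1}$. Their intervals $I_j$ tile $(M_{i+1},M_i)$, whose length we denote by $\ell_i$.

*A bound on $v$.* Consider

$$A_0=v-e/b_0+\theta_0M,\qquad A_1=v-e/b_1-\theta_1M.$$

By (4), each is a sum of contributions from the states in $S_x$.

- A state $j\in F$ contributes $p_j/b_2-r_F\pi_j=-\mu_2\Pr\{N=0,J=j\}/b_2$ to both.
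- A state $j\in C$ contributes $r_C\pi_j+p_j/b_0\ge0$ to $A_0$, and $r_C\pi_j+p_j/b_1\le0$ to $A_1$.

Therefore, for $x\le x'$,

$$A_0(x')\le A_0(x)+w/b_2,\qquad A_1(x)\le A_1(x').\tag{14}$$

Put $\zeta=2\lambda/\Lambda+w/b_2$, which is $o(r)$. Suppose $t=P(x)\in(M_{i+1},M_i)$. By (5), $t-e(x)\le M(x)\le t<M_i$, so $x>x_i$. The first inequality of (14), applied to $x_i<x$, gives

$$v(x)\le e(x)/b_2+\theta_0(M_i-t)+\zeta.$$

If $x\le x_{i+1}$, the second inequality gives $v(x)\le e(x)/b_1+\theta_1(t-M_{i+1})+\zeta$. If $x>x_{i+1}$, the first gives $v(x)\le e(x)/b_2+\zeta$. In every case,

$$v(x)\le e(x)/b_1+V(t)+\zeta,\qquad V(t):=\min\{\theta_0(M_i-t),\ \theta_1(t-M_{i+1})\}.$$

So Lemma 2 applies with $B=b_1$ and $\psi=b_1(V+\zeta)$, and

$$W_j=\int_{I_j}\frac{(t-t_{j-1})\,dt}{(t-t_{j-1})/b_1+V(t)+\zeta}.$$

*The contribution of one block.* Call block $i$ *large* if $\ell_i\ge\delta^3$. In a large block, cut the intervals $I_j$ further, into at most $n+\sqrt n$ pieces in total, each of length at most $\ell_i/\sqrt n$. Replacing $t_{j-1}$ by the left end of each piece can only lower the integrand.

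On a piece, the denominator is then at most $\min V+O(r\ell_i/\sqrt n)+\zeta$. This is eventually at most $\min V+\delta r\ell_i$. A piece of length $y$ thus contributes at least

$$\frac{y^2}{2(\min V+\delta r\ell_i)}\ge\frac12\Big(\int_{\rm piece}\frac{dt}{\sqrt{V+\delta r\ell_i}}\Big)^2.$$

On the whole block, $V$ is a tent of height $\ell_i/\Theta$. Hence

$$\int_{M_{i+1}}^{M_i}\frac{dt}{\sqrt{V+\delta r\ell_i}}=\Theta\int_0^{\ell_i/\Theta}\frac{dz}{\sqrt{z+\delta r\ell_i}}\ge2\sqrt{\Theta\ell_i}\,\big(1-\sqrt{\delta r\Theta}\big).$$

By the Cauchy–Schwarz inequality, the $W_j$ of a large block eventually add up to at least $(1-O(\sqrt\delta))\,2\Theta\ell_i/n$.

*Summing the blocks.* The blocks with $i\le\delta^{-2}$ that are not large have total length at most $2\delta$. By (6), the blocks with $i>\delta^{-2}$ have total length at most $\bar\chi L\delta^2/\Lambda=O(\delta)$. So the large blocks have total length at least $\chi-O(\delta)$.

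In block $i$ we have $i\Lambda\le m_j\le(i+2)\Lambda$. Lemma 2, the Cauchy–Schwarz inequality and (6) now give

$$\mathcal H\ge(1-O(\sqrt\delta))\frac{2\Theta}n\sum_{i\ \rm large}\frac{\ell_i}{(i+2)\Lambda+b_1}\ge(1-O(\sqrt\delta))\frac{2\Theta}{n}\cdot\frac{(\chi-O(\delta))^2}{\bar\chi\,(L+2\Lambda+b_1)}.$$

On the other hand, $\mathcal H\le\Delta\le\kappa\lambda\varepsilon$, and $\kappa\to1$ because $\mu_1<\lambda$ and $r\to0$. Also $\chi\to\bar\chi$, and eventually $2\Lambda+b_1=O(\delta\Theta/(n\varepsilon))$. Thus

$$L\ge(1-O(\sqrt\delta))\,\frac{2\bar\chi\Theta}{\lambda n\varepsilon}.$$

Letting $\delta\to0$ proves the lower bound.

**Step 3: a counter with unequal steps.** We build strategies with capacity $\hat\mu=\lambda(1+\varepsilon)$. They meet the efficiency requirement because $w\le\Delta=\lambda\varepsilon$.

Fix a rate $\nu\le\mu_1$ with $\nu<\lambda<R\mu_2+(1-R)\nu$. If $\mu_1<\lambda$, take $\nu=\mu_1$. Otherwise take $\nu$ slightly below $\lambda$. In Steps 3 and 4, the quantities (13) are evaluated with $(\hat\mu,\nu)$ in place of $(\lambda,\mu_1)$. When $\nu=\mu_1$, this changes them by a factor $1+O(\varepsilon)$.

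Put $H_0=2/\theta_0$ and $H_1=2/\theta_1$. Let $K\ge K_*$, where $K_*$ is a sufficiently large integer constant. Put $K_0=\lceil KH_0/(H_0+H_1)\rceil$ and $K_1=K-K_0$. Levels $i<K_0$ defer, and levels $i\ge K_0$ use the cellular link at rate $\nu$. Define the steps

$$h_i=\frac{H_0}{i}\quad(1\le i\le K_0),\qquad h_i=\frac{H_1}{K+1-i}\quad(K_0<i\le K),$$

and the rates

$$\alpha_i=\frac{b_2}{h_i}\quad(1\le i<K),\qquad\alpha_K=\frac{b_2-b_1}{h_K+b_1},$$

$$\gamma_1=\frac{b_0-b_2}{h_1+b_2},\qquad\gamma_i=\frac{b_0}{h_i}\quad(2\le i\le K_0),\qquad\gamma_i=\frac{b_1}{h_i}\quad(K_0<i\le K).$$

Let $g=h_1+\dots+h_i$ in both states of level $i$, except that $g(0,C)=-b_2$ and $g(K,F)=g(K,C)+b_1$. Substitution shows that $Qg$ equals $-r_Fb_2$ in the Wi-Fi states, $r_Cb_0$ in the deferred states, and $r_Cb_1$ in the cellular states. Thus $Qg=\hat\mu-s$. The capacity is therefore $\hat\mu$, and $g$ is a potential with range $O(\ln K/r)$.

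The ratios in (10) telescope, because $H_0/b_2=H_0/b_0+2$ and $H_1/b_1=H_1/b_2+2$. They give

$$T_i\propto\Big(i+\frac{H_0}{b_0}+1\Big)\Big(i+\frac{H_0}{b_0}+2\Big)\qquad(1\le i\le K_0),$$

$$T_{K-l}\propto\Big(l+\frac{H_1}{b_2}+1\Big)\Big(l+\frac{H_1}{b_2}+2\Big)\qquad(1\le l\le K_1).$$

Write $T=T_{K_0}$. Then $T_0$ and $T_K$ are $O(T/K^2)$. Over the same ranges of $i$ and $l$,

$$\Phi_i=\frac{T\,(i^2+O(i))}{K_0^2},\qquad\Phi_{K+1-l}=\frac{T\,(l^2+O(l))}{K_1^2}.$$

The Wi-Fi states have total probability $R$, so $Rr_F=T_0+\sum_{i\ge1}\Phi_i/\alpha_i$. Multiplying by $b_2$ gives

$$R(\mu_2-\hat\mu)=\sum_i\Phi_ih_i+O\Big(\frac T{rK^2}\Big)=T\Theta\,(1+O(1/K)).$$

In particular, $T\asymp r$. The transitions that involve the two exceptional states contribute $O(1/(rK^2))$ to $\mathcal E$. Up to this error, the downward moves contribute

$$\frac12\sum_i\Phi_ih_i^2=\frac T2\Big(\frac{H_0^2}{K_0}+\frac{H_1^2}{K_1}\Big)\Big(1+O\Big(\frac{\ln K}K\Big)\Big)=\frac{2R(\mu_2-\hat\mu)\Theta}K\Big(1+O\Big(\frac{\ln K}K\Big)\Big).\tag{15}$$

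**Step 4: smoothing the upward moves.** We make the contribution of the upward moves negligible without adding Wi-Fi states. For $2\le i\le K$, replace the state $(i-1,C)$ by phases $z=0,\dots,K-1$ with the same service rate.

- Every transition into the old state now enters phase 0.
- Every phase moves to $(i-1,F)$ at rate $r_C$.
- Phase $z$ advances at rate $r_C(K\gamma_i+z)$. Advancing from the last phase leads to $(i,C)$.

Give phase $z$ the potential $g(i-1,C)+zh_i/K$. Then $Qg$ still equals $r_C\gamma_ih_i$ in every phase. The probability of passing through all the phases is

$$\prod_{z=0}^{K-1}\frac{K\gamma_i+z}{K\gamma_i+z+1}=\frac{\gamma_i}{1+\gamma_i},$$

as for the old state. The mean time spent in the phases is the probability of leaving to $F$ divided by $r_C$, so it too is unchanged. Hence the $T_i$, the $\Phi_i$ and (15) are unchanged.

The transitions out of the phases contribute to $\mathcal E$ at most

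$$\sum_{i=2}^KT_{i-1}h_i^2\Big(\frac1K+\frac1{1+\gamma_i}\Big)=O\Big(\frac{\ln K}{rK^2}\Big).$$

So $\mathcal E$ itself satisfies the estimate (15), and (8) yields

$$L\le O\Big(\frac{\ln K}r\Big)+\frac1\varepsilon+\Big(1+O\Big(\frac{\ln K}K\Big)\Big)\frac{2\bar\chi\Theta}{\lambda K\varepsilon}.$$

Taking $K=n-1$ gives the upper bound in (b). For (a), take $K=\min\{n-1,\lceil1/\varepsilon\rceil\}$ when $n>K_*$. When $n\le K_*$, use the deadline strategy with capacity $\hat\mu$, which has $L=O(1/(r\varepsilon))$ by (8) and (9). ∎

The last sentence and the case $n=1$ of (a) show that the best deadline strategy has delay of order $1/(r\varepsilon)$. Dividing by $D_n(\varepsilon)$ gives the improvement factor stated in Section I.

## VI. Related works

The closest work is [1], which supplies the model, the utility and the deadline strategy. Its authors studied the effect of mobility on a three-state queue of this kind in [5]. Mehmeti and Spyropoulos [6] analyzed and optimized deadlines attached to individual files. These papers evaluate specific families of strategies. Cheung and Huang [7] proved the optimality of threshold rules that observe the remaining data. Bergquist and Elmachtoub [8] bounded the loss of static against dynamic pricing in Markovian queues. None of these works limits the number of states of the controller.

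Memory constraints have been studied in other systems. Gamarnik, Tsitsiklis and Zubeldia [9] proved delay lower bounds for load balancing with limited memory and messages. Xu and Zhong [10] related memory to the capacity region under noisy observations. Kutay, Eryilmaz and Shroff [11] used Fano's inequality to bound the loss of finite-memory controllers for partially observed decision processes. We know of no earlier bound for offloading in terms of the number of service states.

Several ideas used here come from elsewhere. The $1/n$ law resembles the theorem of Aldous and Shepp [12] that a phase-type distribution of order $n$ has squared coefficient of variation at least $1/n$. The memory threshold is in the spirit of Hellman and Cover's limits on finite-state testing [13]. The functional behind Lemma 1 is a discrete form of cumulative residual entropy [14], and (8) is an instance of the drift method [3], [4].

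The counters are quantized virtual queues [15]. Their unequal steps follow the principle of nonuniform quantization [16]. Logarithmic delay bounds, like the one in Lemma 3, are familiar from queues with packet dropping [17].

## VII. Conclusion

We bounded what additional service states can add to the deadline strategy on a slow Markov channel. Just below the Wi-Fi capacity, and when $\mu_1\le R\mu_2$, they give no first-order gain in utility loss until the memory reaches order $(1-\rho)^{-1/2}$. Above the Wi-Fi capacity and near the maximal efficiency, the delay falls in inverse proportion to the memory until it meets one of two floors.

Two constants remain undetermined. For $\mu_1>R\mu_2$, parts (a) and (b) of Theorem 2 differ by the factor $\sqrt{\mu_1/(R\mu_2)}$. For $\mu_1\ge\lambda$, Theorem 3 gives only the order of the delay.

## Appendix: Proof of Lemma 3

For $0<z<1$, let $G_F(z)=E[z^N;J\in F]$ and $G_C(z)=E[z^N;J\in C]$. Setting the mean drifts of $z^N$ and $z^N\mathbf 1\{J\in F\}$ to zero gives

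$$\Delta=E[(s_J-\lambda z)z^N]\le(\mu_2-\lambda z)G_F(z)+(\mu_1-\lambda z)^+G_C(z),\tag{16}$$

$$w=\Big(\mu_2-\lambda z-\frac{r_Fz}{1-z}\Big)G_F(z)+\frac{r_Cz}{1-z}G_C(z).\tag{17}$$

Let $y=1-\varsigma$. Then $r_Fy/(1-y)\le\varsigma(\mu_2-\lambda y)$, so (17) gives

$$(\mu_2-\lambda y)G_F(y)\le\frac w{1-\varsigma}.$$

The coefficient of $G_F$ in (17) is positive at $y$ and tends to $-\infty$ as $z\to1$. It therefore has a root $z_0\in(y,1)$, and this root satisfies $z_0/(1-z_0)\ge(\mu_2-\lambda)/r_F$. Evaluating (17) at $z_0$ gives

$$G_C(y)\le G_C(z_0)\le(1-R)\,w/\bar\chi.$$

Substituting the last two displays into (16) at $z=y$ proves $\Delta\le\kappa w$.

By Jensen's inequality, $w/\bar\chi\ge E[z_0^N\mid J\in C]\ge z_0^{L/(1-R)}$. Also $\ln(1/z_0)\le(1-z_0)/z_0\le r_F/(\mu_2-\lambda)$. Since $r_F=(1-R)r$, the bound on $L$ follows. ∎
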